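\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\H{\mathbf{H}}
\def\Ph{\widehat{\P}}
\def\mh{\widehat{m}}
\def\Cc{\mathcal{C}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Nc{\mathcal{N}}
\def\Pc{\mathcal{P}}
\def\Uc{\mathcal{U}}
\def\Wc{\mathcal{W}}
\def\eps{\varepsilon}
\def\1{\mathbf{1}}
\def\MFG{\mathrm{MFG}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\Lip{\mathrm{Lip}}
\def\tr{\mathrm{tr}}

\begin{document}

\title{The entropic cost of a unique equilibrium\\ in path-dependent mean field planning}
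\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the path-dependent mean field planning problem with quadratic control cost, we require that the reward induce exactly one equilibrium. We determine how much relative entropy this equilibrium must have, in the worst case over bounded state-dependent couplings of Lipschitz strength $L$, without monotonicity. Assume that the initial law $\mu_0$ has a finite second moment and that the planning problem with target $\mu_1$ is solvable. If $\mu_0$ has no atom, the least entropy is
$$\frac{2d}{3\pi}\sqrt L+\frac12\Wc_2^2(\mu_0,\mu_1)-\frac d2\ln2+o(1),\qquad L\to\infty .$$
A truncated quadratic herding cost attains this value. Its nearly optimal plans converge, in finite-dimensional distributions, to the displacement interpolation between $\mu_0$ and $\mu_1$, although the noise is held fixed. If $\mu_0$ has an atom, the least entropy is of order $L$. From a Dirac mass to a Gaussian law of covariance $\Sigma$, it is equivalent to $\tr(\Sigma^2)L/8$.
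\end{abstract}

\section{Introduction}

The planning problem of Lions \cite{Lions} prescribes both ends of a mean field game (MFG). In the quadratic case, one is given two laws $\mu_0,\mu_1$ on $\R^d$ and looks for a solution of
\begin{align*}
-\partial_tu-\tfrac12\Delta u-\tfrac12|\nabla u|^2+f_t(x,m_t)&=0,\\
\partial_tm-\tfrac12\Delta m+\nabla\cdot(m\nabla u)&=0,\qquad m_0=\mu_0,\quad m_1=\mu_1 .
\end{align*}
The function $u(1,\cdot)$ is then a reward under which the population reaches $\mu_1$ in equilibrium. See Porretta \cite{Porretta} for monotone couplings $f$.

Ren, Tan, Touzi and Yang \cite{RTTY} let the reward depend on the whole path of the agent. They show that every sufficiently integrable law on paths with the right marginals is an equilibrium for some reward, and they propose to choose among these laws by minimizing the entropy relative to the Wiener measure. This entropy is the mean control effort of the population. Up to integrability, the minimizer is the Schr\"odinger bridge. The coupling plays no role in this answer, because the reward reimburses it along the intended flow.

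The coupling does matter away from that flow. Their definition asks that \emph{some} equilibrium reach the target, and when agents like to imitate each other, the same reward may sustain other equilibria. This paper asks what becomes of entropic optimal planning when the planner must exclude them: \emph{what is the least entropy of a plan which is the only equilibrium of its reward?}

We consider bounded couplings whose gradient in $x$ is $L$-Lipschitz in $m$ for the distance $\Wc_1$, and write $\Cc^*(L)$ for the worst case of this least entropy. We assume that $\mu_0$ has a finite second moment and that the problem of \cite{RTTY} is solvable. For atomless $\mu_0$, Theorem \ref{thm:diffuse} states that
\begin{equation}\label{eq:intro}
\Cc^*(L)=\frac{2d}{3\pi}\sqrt L+\frac12\Wc_2^2(\mu_0,\mu_1)-\frac d2\ln2+o(1),\qquad L\to\infty,
\end{equation}
with no further regularity on the marginals. The worst case is attained, up to $o(1)$, by the herding cost $\frac L2|x-\int y\,m(dy)|^2$, truncated far from the origin.

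The first term counts modes. Under herding, uniqueness forces the covariance operator of the path, conditioned on its starting point and averaged, to be at most $1/L$. In each coordinate, about $\sqrt L/\pi$ Karhunen--Lo\`eve modes of Brownian motion violate this bound, and reducing their variance costs $2/3$ per mode on average. The second term appears because the planner can no longer afford to let the noise decide who goes where. Each destination is essentially assigned from the starting point, so that Schr\"odinger's problem is replaced by Monge's. Such an assignment is impossible for agents who start from an atom. In that case Theorem \ref{thm:atoms} shows that $\Cc^*(L)$ is of order $L$, and gives the constant when $\mu_0$ is a Dirac mass and $\mu_1$ is Gaussian.

Multiple equilibria are common without monotonicity; see Bardi and Fischer \cite{BF} and, for a kinetic planning problem, Bayraktar, Ding and Horikawa \cite{BDH}. The usual remedies are to add a common noise, as in Foguen Tchuendom \cite{FT} and Delarue \cite{Delarue}, or to select an equilibrium through the finite game, as in Daudin, Jackson and Seeger \cite{DJS}. Incentives for a mean field population are designed by Elie, Mastrolia and Possama\"{\i} \cite{EMP} and by Carmona, Dayanikli, Delarue and Lauri\`ere \cite{CDDL}. The cost of making an equilibrium unique is a classical subject for finitely many agents, see Segal \cite{Segal} and Winter \cite{Winter}. Their principal gains by treating similar agents differently, and our use of the starting point as a label is in that spirit. We know of no earlier computation of such a cost for mean field planning.

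Several ingredients of the proofs are known. The description of the rewards comes from \cite{RTTY}. Our lower bound starts from the second variation of a potential game, a tool used by Briani and Cardaliaguet \cite{BC}. Capping a Gaussian spectrum is the reverse water-filling of rate distortion theory \cite{CT}. The response of a Gaussian law to a Lipschitz perturbation is controlled by the inequality of Gross \cite{Gross}; see Khudiakova, Maas and Pedrotti \cite{KMP} for stronger estimates of this kind. Optimal transport also arises from Schr\"odinger's problem when the noise vanishes, by Mikami \cite{Mikami}, whereas our noise is fixed. The main work is to reach a possibly very irregular target exactly, while losing only $o(1)$ in an entropy of order $\sqrt L$.

Section \ref{sec:setting} formulates the problem and gives one sufficient and one necessary condition for uniqueness. Section \ref{sec:diffuse} proves \eqref{eq:intro}, and Section \ref{sec:atoms} treats initial laws with atoms.

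\medskip\noindent{\bf Notations.}
Let $X$ be the canonical process on $\Omega=C([0,1],\R^d)$, and $\P_0$ the Wiener measure with initial law $\mu_0$. The flow of a law $\P$ on $\Omega$ is $(\P\circ X_t^{-1})_{t\in[0,1]}$, and $\P_x$ is its conditional law given $X_0=x$. We write $\H(\cdot|\cdot)$ for relative entropy, $\Wc_p$ for the Wasserstein distances, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the scalar product and the norm of $L^2([0,1],dt)$, for scalar or vector functions. Matrices carry the Hilbert--Schmidt norm $|\cdot|$. Constants $C$ depend only on $d,\mu_0,\mu_1$.

We use F\"ollmer's formula \cite{Follmer}: if $\H(\Q|\P_0)<\infty$, then $dX_t=\beta_tdt+dW_t$ for a $\Q$-Brownian motion $W$, and $\frac12\E^\Q\|\beta\|^2\le\H(\Q|\P_0)$, with equality when $\Q\circ X_0^{-1}=\mu_0$. We also use that shifting a centered law by a Cameron--Martin path $k$ increases its entropy relative to the Wiener measure, or to the Brownian bridge, by $\frac12\|\dot k\|^2$.

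\section{Planning with a unique equilibrium: the linear quadratic setting}\label{sec:setting}

\subsection{Formulation of the problem}

As in \cite{RTTY}, let $\Pc_2(\mu_0)$ consist of the laws $\P$ equivalent to $\P_0$, with initial law $\mu_0$, such that $\frac{d\P}{d\P_0}\in L^2(\P_0)$ and $\ln\frac{d\P}{d\P_0}\in L^1(\P_0)$. Those with terminal law $\mu_1$ form the set $\Pc_2(\mu_0,\mu_1)$ of \emph{plans}. A reward is a measurable $\xi:\Omega\to\R$ with $\E^\P[\xi^+]<\infty$ for all $\P\in\Pc_2(\mu_0)$. Given a bounded Borel coupling $f$ and a flow $m$, the agent maximizes over $\P\in\Pc_2(\mu_0)$ the criterion
$$
J(\xi,m,\P):=\E^\P\big[\xi-F(m)\big]-\H(\P|\P_0),\qquad F(m):=\int_0^1f_t(X_t,m_t)\,dt .
$$
The set $\MFG(\xi,\mu_0)$ of equilibria consists of the laws which maximize this criterion, with a finite value, when $m$ is their own flow. The following assumption is in force throughout.

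\begin{Assumption}\label{ass}
The law $\mu_0$ has a finite second moment, and there is a plan $\S\in\Pc_2(\mu_0,\mu_1)$.
\end{Assumption}

By \cite[Theorem 2.5]{RTTY}, the second condition says exactly that the planning problem is solvable. It follows that $\mu_1$ has a finite second moment and an a.e.\ positive density $p$. Moreover $p\in L^2(dx)$, since $X_1$ has a bounded density under $\P_0$.

Let $\Fc_L$ be the class of bounded Borel couplings such that
\begin{equation}\label{eq:class}
\Lip\big(f_t(\cdot,m)-f_t(\cdot,m')\big)\le L\,\Wc_1(m,m')
\end{equation}
for all $t$ and all $m,m'$ with finite first moments. It contains $\int k(x,y)m(dy)$ for every bounded smooth $k$ whose mixed Hessian has operator norm at most $L$. It also contains the \emph{herding coupling}
$$
f^L(x,m):=\frac L2\Big|\phi(x)-\int\phi\,dm\Big|^2,\qquad\phi:=\text{the projection onto }\{|x|\le L\}.
$$

\begin{Definition}
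Let $\Uc(f)$ be the set of plans $\P$ such that $\MFG(\xi,\mu_0)=\{\P\}$ for some reward $\xi$. The cost of uniqueness and its worst case are
$$
\Cc(f):=\inf_{\P\in\Uc(f)}\H(\P|\P_0),\qquad\Cc^*(L):=\sup_{f\in\Fc_L}\Cc(f).
$$
\end{Definition}

\subsection{Characterization of the equilibria}

For a law $\P$ and a bounded measurable $G$, define the conditional tilt
$$\P^G:=\frac{e^G}{\E^\P[e^G|X_0]}\,\P .$$
The first assertion below is essentially \cite[Theorem 2.5]{RTTY}. We include a short proof.

\begin{Lemma}\label{lem:gibbs}
Let $\Ph\in\Pc_2(\mu_0)$ have flow $\mh$. Then $\Ph\in\MFG(\xi,\mu_0)$ if and only if
\begin{equation}\label{eq:xi}
\xi=\eta(X_0)+\ln\frac{d\Ph}{d\P_0}+F(\mh)\quad\text{a.s., for some }\eta\in L^1(\mu_0).
\end{equation}
Formula \eqref{eq:xi} always defines a reward, and the unique best response to a flow $m$ is then $\Ph^{F(\mh)-F(m)}$.
\end{Lemma}

\begin{proof}
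Let $\Ph$ be an equilibrium, and set $\eta:=\xi-F(\mh)-\ln\frac{d\Ph}{d\P_0}\in L^1(\Ph)$. Take a bounded $\psi$ with $\E^{\Ph}[\psi|X_0]=0$. For small $|s|$, the law $(1+s\psi)\Ph$ is admissible, and its criterion is $\E^{\Ph}[(1+s\psi)\eta]+O(s^2)$. Hence $\E^{\Ph}[\psi\eta]=0$ for all such $\psi$, and $\eta$ is a function of $X_0$.

Conversely, \eqref{eq:xi} is a reward because the densities are square integrable. With $G:=F(\mh)-F(m)$,
$$
J(\xi,m,\P)=\int\eta\,d\mu_0+\E^{\Ph}\big[\ln\E^{\Ph}[e^G|X_0]\big]-\H(\P|\Ph^G),
$$
and $\Ph^G\in\Pc_2(\mu_0)$.
\end{proof}

Let $\Gc$ be the set of functionals $G=\int_0^1g_t(X_t)dt$, with $g$ bounded and Borel, for which $[G]^2:=\int_0^1\Lip(g_t)^2dt$ is finite. Each $G\in\Gc$ is understood to come with its integrand, and satisfies $|G(\omega)-G(\omega')|\le[G]\|\omega-\omega'\|$. Let $r_M(\P)$ be the least $r\in[0,\infty]$ such that
\begin{equation}\label{eq:response}
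\E^{\P^G}[\Psi]-\E^\P[\Psi]\le r\,[G][\Psi]\qquad\text{for all }G,\Psi\in\Gc\text{ with }|G|\le M .
\end{equation}
We call $r(\P):=\sup_Mr_M(\P)$ the \emph{response} of $\P$. Bounds in \eqref{eq:response} for the laws $\P_x$ may be integrated in $x$.

\begin{Proposition}\label{prop:criteria}
Let $\Ph$ be a plan.

{\rm(i)} If $f\in\Fc_L$, $|f|\le M/2$ and $L\,r_M(\Ph)<1$, then $\Ph\in\Uc(f)$.

{\rm(ii)} If $\Ph\in\Uc(f^L)$, then
$\E^{\Ph}\big[\Var^{\Ph}\big(\langle h,\phi(X)\rangle\big|X_0\big)\big]\le\|h\|^2/L$ for all $h\in L^2([0,1],\R^d)$.
\end{Proposition}

\begin{proof}
(i) Use the reward \eqref{eq:xi}. Let $m$ be a flow with $w:=\Wc_1(m_\cdot,\mh_\cdot)\in L^2$, and set $G:=F(\mh)-F(m)$. Then $|G|\le M$ and $[G]\le L\|w\|$. Let $m'$ be the flow of $\Ph^G$.

Choose bounded $1$-Lipschitz functions $\varphi_1=0,\varphi_2,\dots$ such that $\Wc_1(m'_t,\mh_t)=\sup_j\int\varphi_j\,d(m'_t-\mh_t)$ for all $t$. Let $w^n_t$ be the maximum over $j\le n$, first attained at $j(t)$. Applying \eqref{eq:response} to the integrand $w^n_t\varphi_{j(t)}$ gives $\|w^n\|^2\le L\,r_M(\Ph)\|w\|\|w^n\|$. Letting $n\to\infty$,
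\begin{equation}\label{eq:contraction}
\|\Wc_1(m'_\cdot,\mh_\cdot)\|\le L\,r_M(\Ph)\,\|\Wc_1(m_\cdot,\mh_\cdot)\| .
\end{equation}
The flow of an equilibrium has bounded second moments and satisfies $m'=m$. Thus $w=0$ a.e., $G$ is constant, and the equilibrium is $\Ph$.

(ii) Write $\Phi:=\phi(X_\cdot)$, a bounded random element of $L^2([0,1],\R^d)$, and $\E:=\E^{\Ph}$. The function
$$
\Theta(h):=\frac{\|h\|^2}{2L}+\langle h,\E\Phi\rangle-\E\big[\ln\E[e^{\langle h,\Phi\rangle}|X_0]\big]
$$
is coercive. Its last two terms are sequentially weakly continuous by dominated convergence, so it has a minimizer $h$. With $\P:=\Ph^{\langle h,\Phi\rangle}$, the first order condition reads $h=L(\E^\P\Phi-\E\Phi)$. If $m$ is the flow of $\P$, this says that $F(\mh)-F(m)$ equals $\langle h,\Phi\rangle$ up to a constant.

By Lemma \ref{lem:gibbs}, $\P$ is an equilibrium of every reward for which $\Ph$ is one. Hence $\P=\Ph$ and $h=0$. So $\Theta$ is minimal at $0$, and the claim is the second order condition there.
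\end{proof}

\subsection{From laws of finite entropy to plans}

The laws that we construct need not be plans. The next result shows that this is harmless.

\begin{Proposition}\label{prop:repair}
Let $\Q$ have marginals $\mu_0,\mu_1$ at times $0,1$, and suppose that $L\,r(\Q)<1$. Then $\Cc^*(L)\le\H(\Q|\P_0)$.
\end{Proposition}

\begin{proof}
Assume that $\H(\Q|\P_0)<\infty$, and set $\varpi:=1+\|X\|^2$.

(i) We first find plans $\P_n$ such that
\begin{equation}\label{eq:approx}
\limsup_n\H(\P_n|\P_0)\le\H(\Q|\P_0),\qquad\int\varpi\,d|\P_n-\Q|\to0 .
\end{equation}
Let $\S_n$ be the restriction of $\S$ to $\{|X_0|\vee|X_1|>n\}$, and write its marginals as $s_i^n\mu_i$, $i=0,1$. Then $0\le s^n_i\le1$, $s^n_i=1$ outside the ball of radius $n$, and $s_i^n\to0$ in $L^1(\mu_i)$. Put
$$
\Q_n:=\big(1-s_0^n(X_0)\big)\big(1-s_1^n(X_1)\big)\1_{\{d\Q/d\P_0\le n\}}\,\Q,\qquad
\lambda_i^n:=\mu_i-(\S_n+\Q_n)\circ X_i^{-1}.
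$$
The measures $\lambda^n_i$ satisfy $0\le\lambda_i^n\le\mu_i$, have compact support, and have a common mass $\eps_n\to0$. Let $\mathbb B_n$ be the mixture of Brownian bridges with endpoint measure $\lambda_0^n\otimes\lambda_1^n/\eps_n$, or zero if $\eps_n=0$. Then
$$
\frac{d\mathbb B_n}{d\P_0}\le\frac{(2\pi)^{d/2}}{\eps_n}\,p(X_1)\,e^{|X_1-X_0|^2/2}\,\1_{\{|X_0|\vee|X_1|\le n\}}\in L^2(\P_0).
$$
Therefore $\P_n:=(1-\frac1n)(\Q_n+\S_n+\mathbb B_n)+\frac1n\S$ is a plan. The last term ensures the equivalence with $\P_0$ and the integrability of the logarithm.

Since $\lambda_i^n\le\mu_i$ and $\eps_n\to0$, the integrals $\int|x|^2d\lambda_i^n$ and $\int\ln^+p\,d\lambda_1^n$ tend to zero. Hence $\int\varpi\,d\mathbb B_n\to0$ and $\limsup_n\int\ln\frac{d\mathbb B_n}{d\P_0}d\mathbb B_n\le0$. The same two statements hold for $\S_n$ by dominated convergence. Likewise $\int\varpi\,d(\Q-\Q_n)\to0$ and $\int\ln\frac{d\Q_n}{d\P_0}d\Q_n\le\int\ln\frac{d\Q}{d\P_0}d\Q_n\to\H(\Q|\P_0)$. Convexity of the entropy, applied to the normalized pieces, gives \eqref{eq:approx}.

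(ii) For any law $\P$ with initial law $\mu_0$, the left side of \eqref{eq:response} equals
$$
\int_0^1\!ds\int\mu_0(dx)\iint\frac{(G(\omega)-G(\omega'))(\Psi(\omega)-\Psi(\omega'))}{2\,\E^{\P_x}[e^{sG}]^2}\,e^{sG(\omega)+sG(\omega')}\,\P_x(d\omega)\P_x(d\omega').
$$
The product of the two differences is at most $[G][\Psi]\|\omega-\omega'\|^2$ in absolute value. Comparing this expression for $\P_n$ and $\Q$, and writing $\Delta^n_x:=|(\P_n)_x-\Q_x|$, we get
$$
r_M(\P_n)\le r_M(\Q)+C_M\int\Big(\int\varpi\,d\Delta^n_x+\Delta^n_x(\Omega)\,\E^{\Q_x}[\varpi]\Big)\mu_0(dx).
$$
The last integral tends to zero by \eqref{eq:approx} and dominated convergence. Every $f\in\Fc_L$ is bounded, so Proposition \ref{prop:criteria}(i) gives $\P_n\in\Uc(f)$ for large $n$.
\end{proof}

\subsection{Two estimates of the response}

A random variable $G$ is \emph{$a$-subgaussian} if $\ln\E[e^{s(G-\E G)}]\le a^2s^2/2$ for all $s\in\R$. The best constant $a$ is a seminorm, and is at most $\sup|G|$.

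\begin{Lemma}\label{lem:tilt}
Let $G$ be bounded and $\Psi$ integrable on a probability space with law $\gamma$, and let $\gamma_G$ be the probability proportional to $e^G\gamma$.

{\rm(i)} If $G$ and $\Psi$ are $a$- and $b$-subgaussian, then $|\E^{\gamma_G}\Psi-\E^\gamma\Psi|\le2ab$.

{\rm(ii)} If $\gamma$ is a Gaussian measure on a separable Banach space, and $G$ and $\Psi$ are $a$- and $b$-Lipschitz along its Cameron--Martin space, then they are $a$- and $b$-subgaussian, and $|\E^{\gamma_G}\Psi-\E^\gamma\Psi|\le ab$.
\end{Lemma}

\begin{proof}
Let $H:=\H(\gamma_G|\gamma)$. By the entropy inequality, a $b$-subgaussian $\Psi$ satisfies $|\E^{\gamma_G}\Psi-\E^\gamma\Psi|\le b\sqrt{2H}$. In case (i), Jensen's inequality gives $H\le\E^{\gamma_G}G-\E^\gamma G\le a\sqrt{2H}$, so $\sqrt{2H}\le2a$. In case (ii), the logarithmic Sobolev inequality \cite{Gross,Bogachev} gives $H\le\frac12\E^{\gamma_G}|\nabla G|^2\le a^2/2$, where $\nabla$ is the Cameron--Martin gradient. The subgaussian bounds are its standard consequence by Herbst's argument.
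\end{proof}

\section{Entropic planning from an atomless initial law}\label{sec:diffuse}

Since $\mu_1$ has a density, there is a unique optimal coupling $\pi^*$ of $(\mu_0,\mu_1)$ for the quadratic cost, by Brenier's theorem \cite{Villani}.

\begin{Theorem}\label{thm:diffuse}
Let Assumption \ref{ass} hold, and let $\mu_0$ have no atom.

{\rm(i)} As $L\to\infty$, both $\Cc^*(L)$ and $\Cc(f^L)$ are equal to
$$\frac{2d}{3\pi}\sqrt L+\frac12\Wc_2^2(\mu_0,\mu_1)-\frac d2\ln2+o(1).$$

{\rm(ii)} Let $\P_L\in\Uc(f^L)$ satisfy $\H(\P_L|\P_0)=\Cc(f^L)+o(1)$. Then the finite-dimensional distributions of $\P_L$ converge to those of $((1-t)Z_0+tZ_1)_{t\in[0,1]}$, where $(Z_0,Z_1)\sim\pi^*$.
\end{Theorem}

\subsection{The entropy required by herding}

In this subsection $\mu_0$ may have atoms. The covariance operator of one-dimensional Brownian motion has eigenfunctions $e_k(t)=\sqrt2\sin(\nu_kt)$ and eigenvalues $\nu_k^{-2}$, where $\nu_k:=(k-\frac12)\pi$. Set
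$$
\chi(s):=\H\big(\Nc(0,s)\big|\Nc(0,1)\big)=\tfrac12(s-1-\ln s),\qquad
\kappa(\Lambda):=\sum_{k\ge1}\chi\big(1\wedge\nu_k^2/\Lambda\big).
$$
Thus $\kappa(\Lambda)$ is the entropy spent in capping these eigenvalues at $1/\Lambda$. It is nondecreasing in $\Lambda$.

\begin{Lemma}\label{lem:kappa}
As $\Lambda\to\infty$, we have $\kappa(\Lambda)=\frac2{3\pi}\sqrt\Lambda-\frac12\ln2+O(\Lambda^{-1/2})$.
\end{Lemma}

\begin{proof}
Let $\ell:=\sqrt\Lambda/\pi$, and let $n$ be the number of $k$ with $k-\frac12<\ell$, so that $|n-\ell|\le\frac12$. Using Stirling's formula,
$$
2\kappa(\Lambda)=\frac{4n^3-n}{12\ell^2}-n+2n\ln\ell-2\ln\frac{\Gamma(n+\frac12)}{\sqrt\pi}
=\frac{n^3}{3\ell^2}+n+2n\ln\frac\ell n-\ln2+O(\ell^{-1}).
$$
Expand around $n=\ell$. The terms linear in $n-\ell$ cancel, which leaves $\frac43\ell-\ln2+O(\ell^{-1})$.
\end{proof}

\begin{Proposition}\label{prop:lower}
Let $\P\in\Uc(f^L)$ and $A:=\{\sup_t|X_t|\le L\}$. Then $q:=\P(A^c)\le C(1+\H(\P|\P_0))/L^2$. Suppose that $q<1$, and set
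$$
\Q:=\P(\cdot|A),\quad\Lambda:=(1-q)L,\quad\bar X_t:=\E^\Q[X_t|X_0],\quad\Sigma_t:=\E^\Q\big[\Cov^\Q(X_t|X_0)\big].
$$
Then $\bar X$ is absolutely continuous and, with $\mathsf h(q):=-q\ln q-(1-q)\ln(1-q)$,
\begin{align}
(1-q)\,\H(\Q|\P_0)&\le\H(\P|\P_0)+\mathsf h(q),\label{eq:low0}\\
\H(\Q|\P_0)&\ge d\,\kappa(\Lambda)+\tfrac12\E^\Q\|\dot{\bar X}\|^2,\label{eq:low1}\\
|\Sigma_t|&\le\frac2{\sqrt\Lambda}\Big(\sqrt{2\H(\Q|\P_0)}+\sqrt d\Big),\qquad t\in[0,1].\label{eq:low2}
\end{align}
\end{Proposition}

\begin{proof}
(i) F\"ollmer's formula gives $\E^\P[\sup_t|X_t|^2]\le C(1+\H(\P|\P_0))$, hence the bound on $q$. Splitting the entropy over $A$ and $A^c$ gives \eqref{eq:low0}. An averaged conditional variance is the least mean square error among functions of $X_0$. Since $\Q\le\P/(1-q)$ and $\phi(X)=X$ on $A$, Proposition \ref{prop:criteria}(ii) yields
\begin{equation}\label{eq:cap}
\E^\Q\big[\Var^\Q(\langle h,X\rangle|X_0)\big]\le\|h\|^2/\Lambda .
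\end{equation}

(ii) Under $\P_0$ and given $X_0$, the variables $\nu_k\langle X^i-X^i_0,e_k\rangle$ are independent standard Gaussians. Let $c_{k,i}$ and $s_{k,i}$ be their conditional means and variances under $\Q$. Entropy relative to a product measure is superadditive, and Gaussian laws minimize it for given mean and variance. Hence
$$
\H(\Q|\P_0)\ge\sum_{k,i}\E^\Q\big[\tfrac12c_{k,i}^2+\chi(s_{k,i})\big].
$$
We have $\sum_{k,i}c_{k,i}^2=\|\dot{\bar X}\|^2$, and $\E^\Q[s_{k,i}]\le\nu_k^2/\Lambda$ by \eqref{eq:cap}. As $\chi$ is convex, nonnegative, and decreasing on $(0,1]$, we obtain \eqref{eq:low1}.

(iii) For $a>0$, integration by parts gives
$$
X_t=e^{-at}X_0+\int_0^tae^{-a(t-s)}X_s\,ds+\int_0^te^{-a(t-s)}(\beta_sds+dW_s).
$$
Take the scalar product with a unit vector $u$ and apply the seminorm $\E^\Q[\Var^\Q(\cdot|X_0)]^{1/2}$. With $\theta_u^2:=\E^\Q\|u\cdot\beta\|^2$, inequality \eqref{eq:cap} gives
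$$
(u\cdot\Sigma_tu)^{1/2}\le\sqrt{\frac a{2\Lambda}}+\frac{1+\theta_u}{\sqrt{2a}} .
$$
The choice $a=\sqrt\Lambda(1+\theta_u)$ yields $u\cdot\Sigma_tu\le2(1+\theta_u)/\sqrt\Lambda$. Over an orthonormal eigenbasis of $\Sigma_t$ we have $\sum_u\theta_u^2\le2\H(\Q|\P_0)$, and \eqref{eq:low2} follows.
\end{proof}

\subsection{A constructive solution}

The lower bound suggests adding a Brownian motion with capped spectrum to a straight line towards an assigned destination. This only reaches a Gaussian mollification of $\mu_1$. We correct the terminal law during a short final interval, in a way that keeps the response below $1/\Lambda$.

\begin{Proposition}\label{prop:upper}
Let $\mu_0$ have no atom. There are laws $\Q_\Lambda$ with marginals $\mu_0,\mu_1$ such that $r(\Q_\Lambda)\le1/\Lambda$ and
$$
\limsup_{\Lambda\to\infty}\big(\H(\Q_\Lambda|\P_0)-d\,\kappa(\Lambda)\big)\le\tfrac12\Wc_2^2(\mu_0,\mu_1).
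$$
\end{Proposition}

\begin{proof}
Fix $\eps\in(0,\frac14]$ and an integer $n\ge2$, which will depend only on $\eps$ and $d$. For $\Lambda\ge1$ set
$$
\tau:=\eps/\sqrt\Lambda,\qquad T:=1-\tau,\qquad\delta:=\eps\sqrt{\tau/d}.
$$
It suffices to prove the statement with an additional $C\eps$ on the right side, and then to let $\eps$ decrease slowly with $\Lambda$.

\medskip\noindent(i) \emph{Labels.}
Call \emph{cells} the cubes of the lattice $\delta\mathbb Z^d$, and \emph{blocks} those of $n\delta\mathbb Z^d$. Let $p^\delta$ and $p^{n\delta}$ be the averages of $p$ over cells and over blocks. On each block, split $p^\delta$ into its minimum and the remainder. This writes $p^\delta$ as a countable mixture of uniform laws on cubes $K$, each of which is a block or a cell. The total weight $w$ of the cells satisfies
$$
w\le n^d\|p^\delta-p^{n\delta}\|_{L^1}\longrightarrow0\qquad\text{as }\Lambda\to\infty.
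$$
Also $D:=\int p\ln(p/p^\delta)=\int p\ln p-\int p^\delta\ln p^\delta$ tends to zero. Indeed $D\ge0$, $p^\delta\to p$ in $\Wc_2$, and the entropy is lower semicontinuous for this convergence.

Draw $K$ with the above weights and $Z$ uniformly in $K$, so that $Z$ has density $p^\delta$. We can realize $(K,Z)$ as a Borel function of $X_0\sim\mu_0$, with
\begin{equation}\label{eq:label}
\E[|Z-X_0|^2]^{1/2}\le\Wc_2(\mu_0,\mu_1)+2\delta\sqrt d .
\end{equation}
To see this, use the usual approximation of a coupling by a map \cite{Pratelli}. Start with a coupling of $X_0$ and $(K,Z)$ for which $(X_0,Z)$ is optimal. On each cell charged by $\mu_0$, replace it by a Borel map which sends the normalized restriction of $\mu_0$ to the conditional law of $(K,Z)$. Such a map exists because $\mu_0$ is atomless.

\medskip\noindent(ii) \emph{The interval $[0,T]$.}
Let $\mathbb W$ be the law of a Brownian motion $Y$ on $[0,T]$ started at $0$. Let $Y^{(k)}\in\R^d$ be its coefficients in the basis $\sqrt{2/T}\sin(\nu_kt/T)$. With $\alpha:=50\tau\Lambda$, define two centered Gaussian laws by
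$$
\gamma\propto\exp\Big(-\frac12\sum_k\big(\Lambda-\nu_k^2/T^2\big)^+|Y^{(k)}|^2\Big)\mathbb W,\qquad
\gamma'\propto e^{-\alpha|Y_T|^2/2}\,\gamma .
$$
Under both, the $d$ coordinates are i.i.d. The Cameron--Martin norm of $\gamma'$ satisfies
\begin{equation}\label{eq:CM}
|y|_{\gamma'}^2\ge\Lambda\Big(\int_0^T|y_t|^2dt+50\tau|y_T|^2\Big).
\end{equation}
Under $\gamma$, each coordinate of $Y^{(k)}$ has variance $\lambda_k:=(T^2/\nu_k^2)\wedge\Lambda^{-1}$, and each coordinate of $Y_T$ has variance $v:=\frac2T\sum_k\lambda_k\le C/\sqrt\Lambda$. Moreover $\H(\gamma|\mathbb W)=d\,\kappa(T^2\Lambda)\le d\,\kappa(\Lambda)$.

Passing from $\gamma$ to $\gamma'$ lowers $v$, and lowers $\lambda_k$ by $\frac2T\alpha\lambda_k^2/(1+\alpha v)$. Since $\Lambda\lambda_k\le1$, the mean of $\ln\frac{d\gamma}{d\mathbb W}$ increases by at most $d\alpha v/2$. Also $\H(\gamma'|\gamma)\le\frac d2\ln(1+\alpha v)$. As $\alpha v\le C\eps$, we conclude that
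\begin{equation}\label{eq:ent1}
\H(\gamma'|\mathbb W)\le d\,\kappa(\Lambda)+C\eps .
\end{equation}
Take $Y\sim\gamma'$ independent of $X_0$, and set
$$
X_t:=X_0+\frac tT(Z-X_0)+Y_t\quad(t\le T),\qquad U:=X_T=Z+Y_T .
$$

\medskip\noindent(iii) \emph{The interval $[T,1]$.}
Tile $\R^d$ by translates of $K$, indexed by $\mathbb Z^d$ with $K$ at the origin. Let $R_K:\R^d\to K$ be the folding map obtained by successive reflections in the faces. It is $1$-Lipschitz, fixes $K$, and maps each tile isometrically onto $K$. With an independent standard Gaussian vector $N$, set
$$
V:=U+\sqrt\tau N,\qquad V^*:=R_K(V).
$$
Draw $X_1$ from $\mu_1$ conditioned on the cell which contains $V^*$. Join $U$ to $X_1$ by a Brownian bridge:
$$
X_{T+s}:=(1-s/\tau)\,U+(s/\tau)X_1+B^\tau_s,\qquad0\le s\le\tau,
$$
where $B^\tau$ is an independent bridge from $0$ to $0$. Note that $|X_1-V^*|\le\eps\sqrt\tau$. Let $\Q_\Lambda$ be the law of $X$.

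The vector $V-Z$ is independent of $(K,Z)$, with law $\Nc(0,\sigma^2I)$ for some $\sigma^2\le v+\tau$. Reflected Brownian motion preserves the uniform law on a cube, so $V^*$ is uniform on $K$, given $K$. Thus $V^*$ has density $p^\delta$, and $X_1$ has law $\mu_1$.

\medskip\noindent(iv) \emph{The entropy.}
Let $g_\tau$ be the density of $\Nc(0,\tau I)$. Let $\varrho$ be the density of $V^*$ given $(K,U)$, and $\bar\varrho$ its average over cells. Given the path on $[0,T]$, the density of $X_1$ is $\bar\varrho\,p/p^\delta$. By the chain rule,
\begin{equation}\label{eq:chain}
\H(\Q_\Lambda|\P_0)=\H(\gamma'|\mathbb W)+\frac{\E|Z-X_0|^2}{2T}+D+\E\Big[\ln\frac{\bar\varrho(X_1)}{g_\tau(X_1-U)}\Big].
\end{equation}
Jensen's inequality on each cell gives $\E[\ln\bar\varrho(X_1)|K]\le\E[\ln\varrho(V^*)|K]$.

Let $I\in\mathbb Z^d$ be the index of the tile containing $V$. The ratio $g_\tau(V-U)/\varrho(V^*)$ is the conditional probability, given $(K,U,V^*)$, of the value taken by $I$. The mean of minus its logarithm, given $K$, is a conditional Shannon entropy of $I$. It is therefore at most the Shannon entropy $S_K$ of $I$ given $K$ alone. Hence
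\begin{equation}\label{eq:last}
\E\Big[\ln\frac{\bar\varrho(X_1)}{g_\tau(X_1-U)}\,\Big|\,K\Big]\le S_K+\frac{\E[|X_1-U|^2|K]}{2\tau}-\frac d2 .
\end{equation}
Since $R_K(Z)=Z$, we have $|V^*-V|\le2|V-Z|\1_{\{I\ne0\}}$, and so
$$
|X_1-U|\le\sqrt\tau|N|+\eps\sqrt\tau+2|V-Z|\1_{\{I\neq0\}} .
$$
If $\theta$ is uniform on $[0,1]$, then $\E|\lfloor\theta+c\rfloor|=|c|$. Thus $\E[|I|_1|K]\le d\sigma/s$, where $s$ is the side of $K$. The Shannon entropy of a $\mathbb Z^d$-valued variable is bounded by a function of its first absolute moment which tends to $0$ at $0$, as is seen by comparison with a geometric law. Finally $\sigma^2/\tau\le C/\eps$ and $\sigma/\delta\le C\eps^{-3/2}$, uniformly in $\Lambda$.

It follows that \eqref{eq:last} is at most a constant $C_\eps$ when $K$ is a cell. When $K$ is a block, we have $s=n\delta$. We can then choose $n$, independently of $\Lambda$, so that $S_K\le\eps$ and, by the Cauchy--Schwarz inequality, $4\E[|V-Z|^2\1_{\{I\ne0\}}|K]\le\eps^2\tau$. In that case \eqref{eq:last} is at most $\eps+\frac12((\sqrt d+2\eps)^2-d)\le C\eps$. Together with \eqref{eq:label}--\eqref{eq:chain}, this gives
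$$
\H(\Q_\Lambda|\P_0)\le d\,\kappa(\Lambda)+\frac{(\Wc_2(\mu_0,\mu_1)+2\delta\sqrt d)^2}{2T}+D+C\eps+C_\eps w .
$$
As $\Lambda\to\infty$ we have $T\to1$ and $\delta,D,w\to0$, which proves the entropy bound.

\medskip\noindent(v) \emph{The response on $[T,1]$.}
From now on we condition on $X_0$, which fixes $(K,Z)$. Split $G,\Psi\in\Gc$ at time $T$ as $G'+G''$ and $\Psi'+\Psi''$. Let $a',a'',b',b''$ be the corresponding seminorms, so that $[G]^2=a'^2+a''^2$ and $[\Psi]^2=b'^2+b''^2$.

Let $\E_{u,u'}$ refer to the construction in (iii), with the bridge started at $u$ and with $V=u'+\sqrt\tau N$. The function $s/\tau$ has norm $\sqrt{\tau/3}$ in $L^2([0,\tau])$, and the covariance operator of $B^\tau$ has norm $\tau^2/\pi^2$. Replacing $X_1$ by $V^*$ therefore changes $G''$ by at most $a''\tau$. After this replacement, $G''$ is a function of the Gaussian pair $(B^\tau,N)$, with Cameron--Martin Lipschitz constant at most $a''\tau(\pi^{-1}+3^{-1/2})\le a''\tau$. Thus $G''$ is $2a''\tau$-subgaussian, and likewise $\Psi''$ is $2b''\tau$-subgaussian. By Lemma \ref{lem:tilt}(i), tilting by $G''$ changes the mean of $\Psi''$ by at most
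\begin{equation}\label{eq:resp2}
8\tau^2a''b''\le\frac{a''b''}{2\Lambda},
\end{equation}
and changes the mean of $N$ by at most $4a''\tau$.

The function $\ln\E_{u,u'}[e^{G''}]$ is $a''\sqrt\tau$-Lipschitz in $u$. It is smooth in $u'$, and its gradient in $u'$ is $\tau^{-1/2}$ times the tilted mean of $N$. Consequently
$$
\widetilde G(u):=\ln\E_{u,u}[e^{G''}]\quad\text{is $5a''\sqrt\tau$-Lipschitz.}
$$
Apply this to $s\Psi''$, divide by $s$, and let $s\to0$. We find that $\widetilde\Psi(u):=\E_{u,u}[\Psi'']$ is $5b''\sqrt\tau$-Lipschitz.

\medskip\noindent(vi) \emph{The total response.}
Tilting the whole path by $G$ tilts the law of $Y$ by $G'+\widetilde G(U)$, and tilts the conditional law of the last piece by $G''$. So the mean of $\Psi$ changes by at most \eqref{eq:resp2}, plus the change in the mean of $\Psi'+\widetilde\Psi(U)$ under the tilt of $Y$.

By \eqref{eq:CM} and the Cauchy--Schwarz inequality, $G'+\widetilde G(U)$ has Cameron--Martin Lipschitz constant at most $\Lambda^{-1/2}(a'^2+\frac12a''^2)^{1/2}$. The analogous bound holds for $\Psi'+\widetilde\Psi(U)$. By Lemma \ref{lem:tilt}(ii), the total change is at most
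$$
\frac1\Lambda\Big[\big(a'^2+\tfrac12a''^2\big)^{1/2}\big(b'^2+\tfrac12b''^2\big)^{1/2}+\tfrac12a''b''\Big]\le\frac{[G][\Psi]}\Lambda .
$$
Integrating over $X_0$ gives $r(\Q_\Lambda)\le1/\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:diffuse}}

Apply Propositions \ref{prop:repair} and \ref{prop:upper} with $\Lambda=L+1$. In view of Lemma \ref{lem:kappa},
\begin{equation}\label{eq:upperfinal}
\Cc(f^L)\le\Cc^*(L)\le d\,\kappa(L)+\tfrac12\Wc_2^2(\mu_0,\mu_1)+o(1).
\end{equation}
Now let $\P_L\in\Uc(f^L)$ have entropy $\Cc(f^L)+o(1)=O(\sqrt L)$, and apply Proposition \ref{prop:lower} to it. We get $q=O(L^{-3/2})$. Hence $\H(\Q|\P_0)\le\H(\P_L|\P_0)+o(1)$, $\kappa(\Lambda)=\kappa(L)+o(1)$, and $\sup_t\tr\,\Sigma_t=O(L^{-1/4})$. Next,
$$
\E^\Q\|\dot{\bar X}\|^2=\E^\Q|X_1-X_0|^2-\tr\,\Sigma_1+\Delta_L,\qquad
\Delta_L:=\E^\Q\big\|\dot{\bar X}-(\bar X_1-X_0)\big\|^2 .
$$
The marginals of $\P_L$ at times $0$ and $1$ are fixed and have second moments. So $\E^\Q|X_1-X_0|^2\ge\E^{\P_L}|X_1-X_0|^2-o(1)$ by uniform integrability. Thus \eqref{eq:low1} gives
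$$
\H(\P_L|\P_0)\ge d\,\kappa(L)+\tfrac12\E^{\P_L}|X_1-X_0|^2+\tfrac12\Delta_L-o(1).
$$
Comparing with \eqref{eq:upperfinal} proves (i). It also shows that $\Delta_L\to0$ and $\E^{\P_L}|X_1-X_0|^2\to\Wc_2^2(\mu_0,\mu_1)$.

Every weak limit of the law of $(X_0,X_1)$ is then an optimal coupling, hence equals $\pi^*$. Since $\Delta_L$, $\sup_t\tr\,\Sigma_t$ and $q$ tend to zero, $X_t-(1-t)X_0-tX_1$ tends to zero in $\P_L$-probability for each $t$. This proves (ii). \qed

\begin{Remark}{\rm
Without the uniqueness requirement, the infimum of the entropy over all plans does not depend on $f$. By step (i) of the proof of Proposition \ref{prop:repair}, it equals the value of the Schr\"odinger problem, even when the bridge fails the integrability condition of \cite[Corollary 2.8]{RTTY}. The divergence in Theorem \ref{thm:diffuse} is thus entirely due to uniqueness.
}\end{Remark}

\section{Entropic planning from an initial law with atoms}\label{sec:atoms}

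Agents who start from the same atom cannot be given different labels, and their terminal positions must remain spread out. We now show that this changes the order of the cost.

\begin{Theorem}\label{thm:atoms}
Let Assumption \ref{ass} hold.

{\rm(i)} If $\mu_0$ has an atom, there are constants $0<c\le C<\infty$, depending on $\mu_0$ and $\mu_1$, such that
$$cL\le\Cc(f^L)\le\Cc^*(L)\le CL\qquad\text{for all large }L.$$

{\rm(ii)} If $\mu_0=\delta_x$ and $\mu_1=\Nc(y,\Sigma)$, then
$$\lim_{L\to\infty}\frac{\Cc(f^L)}L=\lim_{L\to\infty}\frac{\Cc^*(L)}L=\frac18\,\tr(\Sigma^2).$$
\end{Theorem}

In case (ii), Assumption \ref{ass} holds whenever $0<\Sigma<2I$.

\begin{proof}
The coefficients of the Brownian bridge on $[0,1]$ in the basis $\sqrt2\sin(k\pi t)$ have variances $(k\pi)^{-2}$. Let $B^\Lambda$ be the Gaussian bridge obtained by capping these variances at $1/\Lambda$. Its entropy relative to the Brownian bridge is at most
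$$d\sum_{k\pi<\sqrt\Lambda}\ln\frac{\sqrt\Lambda}{k\pi}\le\frac{d\sqrt\Lambda}\pi .$$

\medskip\noindent(i-1) \emph{Upper bound.}
Let $(X_0,X_1)$ have the same law as under $\S$, and let $B^\Lambda$ be independent of it. For $\tau\in(0,1)$, let $\Q$ be the law of
$$
X_t=X_0+\frac{(t-1+\tau)^+}\tau(X_1-X_0)+B^\Lambda_t .
$$
Conditioning on the endpoints, we find
$$
\H(\Q|\P_0)\le\H(\S|\P_0)+\frac{d\sqrt\Lambda}\pi+\frac{\E^\S|X_1-X_0|^2}{2\tau}.
$$
Set $\rho(x)^2:=1+\ln\E^{\S_x}[e^{|X_1-x|^2/8}]$. Since $\frac{d\S}{d\P_0}\in L^2(\P_0)$, the Jensen and Cauchy--Schwarz inequalities give $\int\rho^2d\mu_0<\infty$. Jensen's inequality also gives $\E^{\S_x}[e^{|X_1-x|^2/(8\rho(x)^2)}]\le e$. By the usual equivalence between exponential square moments and subgaussian bounds \cite[Sections 2.5--2.6]{Vershynin}, every $1$-Lipschitz function of $X_1$ is $C\rho(x)$-subgaussian under $\S_x$.

Let $G\in\Gc$, and work under $\Q_x$. Given $X_1$, the variable $G$ is $[G]\Lambda^{-1/2}$-subgaussian, and its conditional mean is $[G]\sqrt\tau$-Lipschitz in $X_1$. So $G$ is subgaussian with constant $[G](\Lambda^{-1}+C\tau\rho(x)^2)^{1/2}$. Lemma \ref{lem:tilt}(i) and integration in $x$ give $r(\Q)\le2/\Lambda+C\tau$. Take $\Lambda=8L$, and let $\tau$ be a small multiple of $1/L$. Then $L\,r(\Q)<1$, and Proposition \ref{prop:repair} gives $\Cc^*(L)\le CL$.

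\medskip\noindent(i-2) \emph{Lower bound.}
Let $\P\in\Uc(f^L)$ have entropy at most $\Cc(f^L)+1=O(L)$. In Proposition \ref{prop:lower} we have $q=O(1/L)$. With $\Q$ and $\Sigma_1$ as defined there, \eqref{eq:low0} and \eqref{eq:low2} give
\begin{equation}\label{eq:atomlower}
\liminf_{L\to\infty}\frac{\Cc(f^L)}L\ge\frac18\liminf_{L\to\infty}|\Sigma_1|^2 .
\end{equation}
Let $x_*$ be an atom of mass $a$. Since $\mu_1$ has a density, there is $s>0$ such that every ball of radius $s$ has $\mu_1$-mass at most $a/8$. For large $L$ we have $\Q(X_0=x_*)\ge a/2$ and $\Q\circ X_1^{-1}\le2\mu_1$. On $\{X_0=x_*\}$ the point $\bar X_1$ is deterministic, so
$$\Q\big(X_0=x_*,\ |X_1-\bar X_1|>s\big)\ge a/4 .$$
Hence $\sqrt d\,|\Sigma_1|\ge\tr\,\Sigma_1\ge as^2/4$, which proves (i).

\medskip\noindent(ii)
When $\mu_0=\delta_x$, we have $\Sigma_1=\Cov^\Q(X_1)\to\Sigma$ by uniform integrability, and \eqref{eq:atomlower} is the required lower bound.

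For the upper bound, choose orthonormal coordinates in which $\Sigma=\mathrm{diag}(\sigma_i^2)$. Fix $\eps\in(0,\frac12)$, and set
$$
\alpha_i:=\frac{\sigma_i^2L}{2(1-2\eps)},\qquad h_i(t):=\frac{\sinh(\alpha_it)}{\sinh\alpha_i},\qquad\Lambda:=\frac L\eps .
$$
Then $\|h_i\|^2\le1/(2\alpha_i)$ and $\|\dot h_i\|^2=\alpha_i/2+o(1)$. With a standard Gaussian vector $N$ independent of $B^\Lambda$, let $\Q$ be the law of
$$
X^i_t=x^i+t(y^i-x^i)+\sigma_ih_i(t)N^i+B^{\Lambda,i}_t,\qquad i=1,\dots,d .
$$
This law is Gaussian and has marginals $\mu_0,\mu_1$. Its covariance operator on $L^2([0,1],\R^d)$ has norm at most $(1-2\eps)/L+\eps/L$. By Lemma \ref{lem:tilt}(ii), $L\,r(\Q)\le1-\eps$. Conditioning on $X_1$,
$$
\H(\Q|\P_0)\le\H\big(\mu_1\big|\Nc(x,I)\big)+\frac{d\sqrt\Lambda}\pi+\frac12\sum_i\sigma_i^2\|\dot h_i\|^2=\frac{L\,\tr(\Sigma^2)}{8(1-2\eps)}+o(L).
$$
Apply Proposition \ref{prop:repair}, and let $\eps\to0$.
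\end{proof}

\begin{Remark}{\rm
All our upper bounds are obtained through Proposition \ref{prop:criteria}(i). By \eqref{eq:contraction}, iterated best responses to the corresponding rewards converge geometrically, from any initial flow with bounded first moments. The asymptotics of Theorems \ref{thm:diffuse} and \ref{thm:atoms} are therefore unchanged if the planner also requires this convergence.

The lower bounds concern the herding coupling, and hence the worst case; a particular $f\in\Fc_L$ may be much cheaper. They also use uniqueness of the equilibrium law, which is more than asking that all equilibria share the terminal law $\mu_1$. For general marginals with an atom in $\mu_0$, we have determined the order of $\Cc^*(L)$ but not its constant.
}\end{Remark}

\end{document}
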